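# Random Majority Opinion Diffusion: The Worst-Case Stabilization Time up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the nodes of a connected $n$-node graph be colored blue or white. In the Random Majority Model (RMM), all nodes repeatedly and simultaneously adopt the majority color of their neighbors, and each tie is settled by an independent fair coin. The stabilization time is the expected number of rounds until this Markov chain enters an absorbing component. Zehmakan (AAMAS 2023) showed that it can be as large as $2^{\lfloor n/3\rfloor-1}$.

We prove that the maximum stabilization time, over all connected $n$-node graphs and all initial colorings, is
$$4^{\,n-3\sqrt n+\mathcal O(\log n)}.$$
This determines the worst case up to a factor polynomial in $n$. The lower bound is attained by explicit graphs with $\mathcal O(n)$ edges.

We also show that the stabilization time is polynomial on every connected graph of maximum degree at most three, and that it can be exponential on trees of maximum degree four.

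## 1 Introduction

Majority dynamics is a basic model of how opinions spread in a social network. Every individual holds one of two opinions and keeps revising it to agree with most of their contacts. One of the first things to ask about such a process is how long it takes to settle.

The answer depends on what an individual does when their contacts are evenly split. If they keep their opinion, the process settles in a number of rounds linear in the number of edges [12]. If they toss a coin, it may need exponentially many rounds: the main theorem of Zehmakan [14] gives an $n$-node graph on which the expected time is at least $2^{\lfloor n/3\rfloor-1}$. That work gives no upper bound for general graphs. Two questions remain.

1. How large can the stabilization time be on $n$ nodes?
2. How large must the degrees be for exponential behavior to occur?

We answer the first up to a polynomial factor, and we find the exact degree threshold in the second.

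**Roadmap.** This section continues with definitions, a summary of the results, and related work. Sections 2 and 3 treat questions (1) and (2), respectively. Three lemmas are proved in the appendix.

### 1.1 Preliminaries

**Graph Definitions.** Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ nodes and $m$ edges. We write $N(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $e(S,S')$ for the number of edges between disjoint sets $S$ and $S'$.

**Model.** A *coloring* makes each node blue or white. We write $x\to y$, and call $y$ a *successor* of $x$, if for every node $v$, at least half of $N(v)$ has in $x$ the color that $v$ has in $y$. Let $\omega(x)$ be the number of successors of $x$. RMM is the Markov chain $\mathcal C_0,\mathcal C_1,\dots$ in which $\mathcal C_{t+1}$ is a uniformly random successor of $\mathcal C_t$.

A set $S\subseteq V$ is *resilient* if each of its nodes has more than half of its neighbors in $S$. A monochromatic resilient set never changes color.

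**Stabilization Time.** A *component* is a strongly connected component of the relation $\to$. It is *absorbing* if no transition leaves it. As in [14], the *stabilization time* is the expected number of rounds until the process is in an absorbing component. Let $T(n)$ be its maximum over all connected $n$-node graphs and all initial colorings.

**Pairs.** The *double cover* $\tilde G$ has node set $U=V_0\cup V_1$, where $V_0$ and $V_1$ are copies of $V$. The copy of $u$ in $V_0$ is adjacent to the copy of $v$ in $V_1$ exactly when $\{u,v\}\in E$. A *pair* $(x,y)$ of colorings of $G$ colors $V_0$ by $x$ and $V_1$ by $y$. We identify a pair with its set $X\subseteq U$ of blue nodes, and put $\bar X=U\setminus X$ and $c(X)=e(X,\bar X)$.

The *margin* $\mu_X(v)$ is the number of neighbors of $v$ in $\tilde G$ that have its color, minus the number that do not. The node is *tied* if $\mu_X(v)=0$ and *unhappy* if $\mu_X(v)<0$. A pair is *calm* if it has no unhappy node. Thus $(x,y)$ is calm exactly when $x\to y$ and $y\to x$.

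The next lemma is the classical potential argument [5, 12].

**Lemma 1.1.** *If $x\to y$, then $x$ and $y$ lie in the same component if and only if $y\to x$. The process visits at most $m+1$ components.*

*Proof.* Put $\phi(x)=\min_y c(x,y)\in\{0,\dots,m\}$. The minimum can be taken separately at each node of $V_1$, so $x\to y$ if and only if $c(x,y)=\phi(x)$. Since $c(x,y)=c(y,x)$, a transition $x\to y$ gives $\phi(y)\le\phi(x)$, with equality if and only if $y\to x$. Both assertions follow. ∎

**Moves and Escape Paths.** A *move* flips one node $v$ of $\tilde G$ with $\mu_X(v)\le0$. It changes $c$ by $\mu_X(v)$. A move from a calm pair flips a tied node, so it preserves $c$ and can be undone by a move. A move is *down* if it turns a blue node white, and *up* otherwise.

An *escape path* is a sequence of pairs, joined by moves, that starts at a calm pair and in which the last pair is the only one that is not calm. It is *monotone* if its moves are all down or all up. In that case it has at most $2n$ moves. A calm pair from which an escape path starts is *transient*. We use three observations, each of which also holds with the colors exchanged.

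- **(O1)** A sequence of moves that starts at a calm pair and meets a non-calm pair has an escape path as a prefix.
- **(O2)** If down moves lead from $Y$ to $Y'$, then for every $Z$, down moves lead from $Y\cap Z$ to $Y'\cap Z$. Indeed, additional white neighbors never forbid a down move.
- **(O3)** A node that is unhappy at the end of a down escape path is blue, and so was never flipped. Indeed, the last move lowers only the margins of blue nodes.

### 1.2 Our Contribution

**Contribution 1: The Worst-Case Stabilization Time.** Our main result combines Theorems 2.2 and 2.3.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every $n\ge37$,*
$$4^{\,n-3\lceil\sqrt n\rceil-10}\le T(n)\le n^C\,4^{\,n-3\sqrt n}.$$

The base of the lower bound rises from $2^{1/3}$ in [14] to the optimal value $4$, and the second-order term $3\sqrt n$ is exact. In particular, the stabilization time can be almost the square of the number of colorings. The constant $C$ in our proof is large, and we have not tried to optimize it.

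**Contribution 2: The Degree Threshold.** The stabilization time is $\mathcal O(n^{10})$ when the maximum degree is at most three. For infinitely many $n$, there is an $n$-node tree of maximum degree four and a coloring for which it is at least $\frac12(4/3)^{n/8}$ (Theorem 3.1).

**Contribution 3: Proof Techniques.** In our construction, all but about $3\sqrt n$ nodes toss coins, and the process cannot leave its initial component until all of these nodes are white in two consecutive rounds. For the upper bound, we route every transient pair along a monotone escape path and bound the number of paths through any one pair. Outside a small exceptional set, the paths that meet come from polynomially many lattices of calm pairs. An edge count shows that about $6\sqrt n$ nodes of $\tilde G$ are fixed in each lattice, unless the lattice is small for another reason.

### 1.3 Related Work

**Deterministic Tie-Breaking.** When tied nodes keep their color, the process ends in a cycle of length at most two [5], and it does so within $\mathcal O(m)$ rounds [12]. Graphs that need almost $n^2$ rounds are given in [4].

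**Random Tie-Breaking.** The closest work is [14]; see also its journal version [15]. Besides the exponential example, it proves a tight quadratic bound for cycles and asks which graphs admit a polynomial bound. We borrow from it the idea of keeping a node tied by giving it one white and one blue neighbor. To our knowledge, no better lower bound on $T(n)$, and no upper bound of the form $2^{\mathcal O(n)}$, has been published.

On the square lattice, Fatès, Marcovici and Taati [3] showed that RMM erases an $N\times N$ perturbation of a monochromatic coloring in $\mathcal O(N^3)$ expected rounds. Yang and Zhong [13] sharpened the worst case to $\Theta(N^2)$. For the related asynchronous dynamics on the cubic lattice, Olejarz, Krapivsky and Redner [8] gave numerical and heuristic evidence of very long waits at constant energy.

**Methods.** Viewing parallel updates as alternating updates of a bipartite system is standard, cf. [3, 13], and the reversibility of parallel dynamics with symmetric interactions appears in [10]. Monotone update sequences are used in [1, 4]. Lemma 2.4 is a local analogue of the lattice structure of minimum cuts [11]. Lemma 2.5 adapts the canonical path method [2, 6]. Lemma 2.8 uses Talagrand's Gaussian proof [7] of the dual Sudakov inequality [9]. We prove the versions that we need.

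## 2 Stabilization Time in General Graphs

### 2.1 Lower Bound

We first describe a class of slow graphs, which is used again in Section 3. Suppose that $V$ is partitioned into $S_w$, $S_b$, $J$ and $\{q\}$, and that every edge with an endpoint in $J$ is oriented. A *coin* is a node of $J$ whose in-neighbors all lie in $S_w$. We require the following.

- **(a)** The sets $S_w$ and $S_b$ are resilient.
- **(b)** The orientation is acyclic, and every node of $J$ has as many in-neighbors as out-neighbors. No arc enters $S_w$, and no arc leaves $S_b\cup\{q\}$.
- **(c)** The node $q$ has exactly three neighbors: one in $S_b$, and two in $J$ that are not coins.

A coloring is *critical* if both neighbors of $q$ in $J$ are white. A pair $(x,y)$ is *tidy* if it meets two conditions. First, $S_w$ is white and $S_b\cup\{q\}$ is blue in both colorings. Second, for each arc $(u,v)$, if $v$ is white in one of the two colorings, then $u$ is white in the other.

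**Lemma 2.1.** *Assume (a)–(c). Let $\kappa$ be the number of coins, and let $\beta$ be the number of tidy pairs $(x,y)$ with $y$ critical. If the white nodes of $\mathcal C_0$ are exactly those of $S_w$, then the stabilization time is at least $4^\kappa/(2\beta)$.*

*Proof.* Let $\theta$ be the first round in which the coloring is critical.

**Claim 1.** *If $(x,y)$ is tidy and $y$ is not critical, then $y\to x$, and $(y,x')$ is tidy for every successor $x'$ of $y$.*

In $y$, the nodes of $S_w$ have a strict white majority, and those of $S_b\cup\{q\}$ have a strict blue majority. Let $v\in J$. If $v$ is white in $x$, all its in-neighbors are white in $y$. If $v$ is blue in $x$, all its out-neighbors are blue in $y$. Hence $y\to x$.

Suppose some out-neighbor of $v$ is white in $y$. Then $v$ is white in $x$, so all its in-neighbors are white in $y$. Thus $v$ has a strict white majority in $y$ and is white in $x'$.

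Suppose instead that we know $v$ is white in $x'$. Then at least half of its neighbors are white in $y$. Either all its in-neighbors are white in $y$, or some out-neighbor is, and we have just seen that the latter implies the former. So $(y,x')$ is tidy.

**Claim 2.** *The stabilization time is at least $\mathbb E[\theta]$.*

The pair $(\mathcal C_0,\mathcal C_0)$ is tidy. By Claim 1, $(\mathcal C_{t-1},\mathcal C_t)$ is tidy for $1\le t\le\theta$, and all $\mathcal C_t$ with $t<\theta$ lie in the component of $\mathcal C_0$. It remains to see that this component is not absorbing.

If all ties are broken in favor of white, induction along a topological order shows that $J$ becomes white after finitely many rounds. So $\theta<\infty$ with positive probability. The node $q$ is blue in $\mathcal C_{\theta-1}$ and has a strict white majority in $\mathcal C_\theta$. Hence $\mathcal C_\theta\not\to\mathcal C_{\theta-1}$, and by Lemma 1.1 the process has left the component.

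**Claim 3.** *For all $t\ge1$ and all $x$, we have $\mathbb P[\mathcal C_t=x,\ \theta>t]\le4^{-\kappa}\omega(x)$.*

The coloring $\mathcal C_1$ is uniform over the $2^\kappa$ colorings that agree with $\mathcal C_0$ outside the coins. No out-neighbor of a coin is a coin, so every coin faces a tie in each of these colorings. They therefore have $\omega(x)\ge2^\kappa$, which proves the claim for $t=1$.

If the claim holds for $t$, then for all $x$ and $y$,
$$\mathbb P[\mathcal C_t=x,\ \mathcal C_{t+1}=y,\ \theta>t]\le4^{-\kappa},\tag{1}$$
and this probability is zero unless $(x,y)$ is tidy. For non-critical $y$, Claim 1 leaves at most $\omega(y)$ choices of $x$. Summing over them proves the claim for $t+1$.

By (c), $\theta\ge2$. Summing (1) over the tidy pairs with $y$ critical gives $\mathbb P[\theta=t+1]\le\beta4^{-\kappa}$ for every $t\ge1$. Therefore
$$\mathbb E[\theta]\ge\sum_{t\ge0}\max\{0,\,1-t\beta4^{-\kappa}\}\ge\frac{4^\kappa}{2\beta}.\qquad∎$$

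**Theorem 2.2.** *For every $n\ge37$, there is a connected graph with $n$ nodes and $\mathcal O(n)$ edges, and an initial coloring, for which the stabilization time is at least $4^{n-3\lceil\sqrt n\rceil-10}$.*

*Proof.* Put $k=\lceil\sqrt n\rceil\ge7$ and $\kappa=n-3k-9$. Since $n\ge(k-1)^2+1\ge4k+9$, we have $k\le\kappa\le k^2$.

Let $S_w$ be a clique on $k+2$ nodes, among them $w_1,\dots,w_k$, and let $S_b$ be a clique on $k+4$ nodes. Let $J$ consist of nodes $f_1,\dots,f_k,z,z'$ and of $\kappa$ further nodes, divided into sets $J_1,\dots,J_k$ with $1\le|J_i|\le k$. Together with $q$, this makes $n$ nodes. Join $q$ to one node of $S_b$, and add arcs as follows:

- from $w_i$ to every node of $J_i$, and from every node of $J_i$ to $f_i$;
- from $f_i$ to $z$ and to $|J_i|-1$ nodes of $S_b$;
- from $z$ to $z'$, to $q$, and to $k-2$ nodes of $S_b$;
- from $z'$ to $q$.

The graph is connected and has $\mathcal O(n)$ edges. A node of $S_w$ has $k+1$ neighbors inside $S_w$ and at most $k$ outside. A node of $S_b$ has $k+3$ neighbors inside $S_b$ and at most $k+2$ outside. So (a) holds. Conditions (b) and (c) are immediate, and the coins are the $\kappa$ nodes of $J_1\cup\dots\cup J_k$.

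Let $(x,y)$ be tidy with $y$ critical, so that $z$ and $z'$ are white in $y$. The arc $(z,z')$ forces $z$ to be white in $x$. It follows that all $f_i$, and then all coins, are white in both colorings. Only the color of $z'$ in $x$ is undetermined. Hence $\beta\le2$, and Lemma 2.1 gives the bound $4^{\kappa-1}$. ∎

### 2.2 Upper Bound

**Theorem 2.3.** *On every connected $n$-node graph and from every initial coloring, the stabilization time is at most $n^{\mathcal O(1)}4^{n-3\sqrt n}$.*

In this subsection, nodes and neighborhoods refer to $\tilde G$. For $Q\subseteq U$, a calm pair $X$ is *$Q$-trapped* if every monotone escape path from $X$ flips a node of $Q$. Let $\mathcal L(X,Q)$ be the set of pairs reachable from $X$ by moves that flip no node of $Q$. The following two lemmas are proved in Sections A.1 and A.2.

**Lemma 2.4.** *Let $X$ be $Q$-trapped, and put $\mathcal L=\mathcal L(X,Q)$.*

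1. *Every $Y\in\mathcal L$ is calm and has $c(Y)=c(X)$.*
2. *There are $A,B\in\mathcal L$ with $A\subseteq Y\subseteq B$ for all $Y\in\mathcal L$. Moreover, down moves outside $Q$ lead from $X$ to $A$, and up moves outside $Q$ lead from $X$ to $B$.*
3. *For $Y,Y'\in\mathcal L$, no edge joins $Y\setminus Y'$ to $Y'\setminus Y$.*

Taking $Q=\emptyset$ shows that every transient pair has a monotone escape path.

**Lemma 2.5.** *Suppose that each transient pair is assigned a monotone escape path starting from it, and that no pair lies on more than $M\ge1$ of these paths. Then the stabilization time from every initial coloring is $\mathcal O(mn^2M)$.*

The trivial choice $M=4^n$ already gives $T(n)=\mathcal O(n^44^n)$. We now assume that $n$ is large and set
$$s:=6\sqrt n.$$
Our goal is an assignment with $M\le n^{\mathcal O(1)}2^{2n-s}$.

**Easy and Regular Pairs.** A transient pair is *easy* if it has a down escape path that ends with at least $s$ blue nodes, or an up escape path that ends with at least $s$ white nodes. All other transient pairs are *hard*.

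Fix a maximal matching of $\tilde G$, and let $H$ be its set of endpoints. Every edge meets $H$. For $D\subseteq U$, let $I(D)$ be the set of nodes outside $H$ with no neighbor in $D$. Note that $I(D)=I(D\cap H)$. A hard pair is *regular* if it satisfies the following.

- **(R1)** Each of $V_0$ and $V_1$ contains at most $s$ untied nodes.
- **(R2)** There are at least $3s$ nodes of each color.
- **(R3)** If the matching has at least $9s$ edges, then more than $2s$ of them are monochromatic.
- **(R4)** For every $D\subseteq H$ with $|I(D)|\ge3|H|+12s$, the set $I(D)$ contains at least $3s$ nodes of each color.

**Lemma 2.6.** *At most $7\cdot2^{2n-s}$ hard pairs are not regular.*

*Proof.* In a calm pair, the coloring of $V_0$ determines which nodes of $V_1$ are untied, and it determines their colors. The same holds with the sides exchanged. So at most $2\cdot2^{2n-s}$ calm pairs violate (R1).

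If $N$ counts the successes in $j$ independent fair trials, then Markov's inequality applied to $2^{-N}$ gives
$$\mathbb P[N\le a]\le2^a(3/4)^j\le2^{a-j/3}.$$
Hence a uniformly random pair violates (R2) with probability at most $2\cdot2^{3s-2n/3}\le2\cdot2^{-s}$. It violates (R3) with probability at most $2^{2s-3s}=2^{-s}$. It violates (R4) with probability at most $2\cdot2^{|H|}\cdot2^{3s-|H|-4s}=2\cdot2^{-s}$. There are $2^{2n}$ pairs in total. ∎

**Lemma 2.7.** *Let $X$ be regular.*

1. *For every node $v$, at least half of its neighbors are untied and have the color of $v$.*
2. *All degrees are at most $2s$, and $|H|<18s$.*
3. *For every monotone escape path from $X$, at least $2n-84s$ nodes have a neighbor that is flipped on the path.*

*Proof.* (1) Suppose the assertion fails for $v$, say with $v$ blue. Flip the tied blue neighbors of $v$ one after another. They are pairwise non-adjacent, so all these flips are down moves, and at the end $v$ is unhappy. By (O1), a prefix is a down escape path.

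By (R2), the last pair of this path has at least $3s-d(v)$ blue nodes. It also has at least $d(v)/2$ blue nodes, because $v$ is blue and had at least $d(v)/2$ blue neighbors before the last move. One of these two numbers is at least $s$. So $X$ is easy, a contradiction.

(2) The neighbors of $v$ lie on one side of $\tilde G$, so (1) and (R1) give $d(v)\le2s$. A tied node has exactly half of its neighbors in its own color, and by (1) these are all untied. Hence every monochromatic edge has an untied endpoint, and at most $2s$ edges of the matching are monochromatic. By (R3), the matching has fewer than $9s$ edges.

(3) By symmetry, let the path be a down path. Let $D$ be its set of flipped nodes, and let $q$ be unhappy at its end. Suppose that $|I(D)|\ge66s$. By (2) and (R4), $I(D)$ contains at least $3s$ blue nodes of $X$.

Omit from the path all flips of nodes in $I(D)\setminus N(q)$. No node of $D$ has a neighbor in $I(D)$, so the remaining flips are still moves. By (O3), $q$ is not flipped, and the flips in $N(q)$ are retained, so $q$ is still unhappy at the end. By (O1), we obtain a down escape path on which all of $(X\cap I(D))\setminus N(q)$ stays blue. This set has at least $3s-2s=s$ nodes, so $X$ is easy, a contradiction.

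Thus $|I(D)|<66s$. Every node without a neighbor in $D$ lies in $H\cup I(D)$, which has fewer than $84s$ nodes. ∎

**Groups of Regular Pairs.** Put $L:=\sqrt n/100$. The next lemma, proved in Section A.3, lets us fix the colors of all nodes with many tied neighbors at only polynomial cost.

**Lemma 2.8.** *The regular pairs can be partitioned into $n^{\mathcal O(1)}$ groups with the following property. If two pairs $X,X'$ of one group give a node $v$ different colors, then $v$ has fewer than $L$ tied neighbors in $X$.*

The constant $3$ of Theorem 2.3 comes from the following estimate.

**Lemma 2.9.** *Fix a group, and let $Q$ be the set of nodes on which all its pairs agree. Every pair $X$ of the group is $Q$-trapped and satisfies*
$$|\mathcal L(X,Q)|\le2^{2n-s+2250}.$$

*Proof.* By Lemma 2.8, every node outside $Q$ has fewer than $L$ tied neighbors in $X$. Suppose that a monotone escape path from $X$ avoids $Q$. A node with a flipped neighbor lies in $H$, or is untied in $X$, or is a tied neighbor of a node of $H\setminus Q$. There are at most $20s+18sL=20s+1.08n$ such nodes. For large $n$, this contradicts Lemma 2.7(3). So $X$ is $Q$-trapped.

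Let $A$ and $B$ be as in Lemma 2.4. The set $B\setminus A$ is disjoint from $Q$. Take a maximal matching in the subgraph induced by $B\setminus A$. Let $\nu$ be its size and $H'$ its set of endpoints. Every edge meets $H$, so $\nu\le|H|<18s$.

By Lemma 2.4(3), the two bichromatic colorings of an edge cannot both occur in $\mathcal L(X,Q)$. Therefore
$$|\mathcal L(X,Q)|\le2^{|B\setminus A|}(3/4)^\nu\le2^{\,2n-|A|-|\bar B|-\nu/3}.\tag{2}$$
We may thus assume that $|A|+|\bar B|\le s$. The pair $X$ has a monotone escape path. The rest of the argument is symmetric in the colors, so we assume that it is a down path.

**Claim 1.** *Some down escape path from $X$ passes through $A$.*

Follow a down escape path from $X$ and then flip an unhappy node, which is blue by (O3). This gives a pair $Y$ with $c(Y)<c(X)$. By (O2), down moves lead to $Y\cap A$ both from $Y$ and from $A$. The first fact gives $c(Y\cap A)\le c(Y)<c(A)$. Hence the sequence from $A$ to $Y\cap A$ meets a non-calm pair. Append its initial escape path to the down moves from $X$ to $A$. This proves the claim.

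Let $R\subseteq A$ be the last calm pair on this path, let $r$ be the last flipped node, and put $F=A\setminus R$. The flipped nodes are those of $(X\setminus A)\cup F\cup\{r\}$. Put $\eta=e(F,\bar A)$.

**Claim 2.** *We have $\eta\ge2n-125s-2\nu L$.*

By Lemma 2.7(3), at least $2n-84s$ nodes have a flipped neighbor. Discard from them:

- the nodes of $A\cup\bar B$ (at most $s$);
- the nodes that are untied in $X$ (at most $2s$);
- the neighbors of $r$ (at most $2s$);
- the nodes of $H'$ (at most $36s$);
- the neighbors of $H'$ that are tied in $X$ (at most $2\nu L$).

Each remaining node lies in $B\setminus A$, is not in $H'$, and has no neighbor in $H'$. By maximality of the matching, it has no neighbor in $B\setminus A$, and hence none in $X\setminus A$. Its flipped neighbor must therefore lie in $F$. This proves the claim.

**Claim 3.** *We have $|\bar B|\ge\sqrt{2\eta}$ and $|A|\ge\sqrt{8\eta}$.*

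Since $B$ is calm, $c(B)$ is at most twice the number of edges inside $\bar B$. Since $\tilde G$ is bipartite, it follows that
$$\eta\le c(A)=c(B)\le|\bar B|^2/2.$$

Next, $c(A)=e(R,\bar A)+e(F,\bar A)$ equals $c(R)=e(R,\bar A)+e(R,F)$. So $\eta=e(R,F)$. For $i\in\{0,1\}$, put $r_i=|R\cap V_i|$ and $g_i=\min\{r_i,|F\cap V_i|\}$. Since $R$ is calm, a node of $R$ has no more neighbors in $F$ than in $R$. Thus a node of $R\cap V_i$ has at most $g_{1-i}$ neighbors in $F$. Using $(r_0-g_0)(r_1-g_1)\ge0$, we get
$$\eta\le r_0g_1+r_1g_0\le\tfrac12(r_0+g_0)(r_1+g_1)\le|A|^2/8.$$
This proves the claim.

Recall that $\sqrt a\ge1-b$ whenever $a,b\ge0$ and $a\ge1-b$. Claims 2 and 3 now give
$$|A|+|\bar B|\ge\sqrt{18\eta}=s\sqrt{\frac{\eta}{2n}}\ge s\left(1-\frac{125s+2\nu L}{2n}\right)=s-2250-0.06\,\nu.$$
Substituting this into (2) finishes the proof, since $0.06<1/3$. ∎

*Proof of Theorem 2.3.* Assign to each easy pair a path that witnesses its being easy, and to each hard pair any monotone escape path. Fix a pair $Z$. We count the assigned paths through $Z$.

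If the down path of an easy pair $X$ passes through $Z$, then $|Z|\ge s$ and $X\supseteq Z$. There are at most $2^{2n-s}$ such pairs, and the same bound holds for up paths. By Lemma 2.6, the hard pairs that are not regular contribute at most $7\cdot2^{2n-s}$ paths.

Now fix a group, with $Q$ as in Lemma 2.9. Suppose that two of its pairs $X$ and $X'$ have down paths through $Z$. All moves on an escape path can be undone, so up moves lead from $Z$ to $X'$. Since $Z\subseteq X$, (O2) shows that up moves lead from $X$ to $X\cup X'$. They flip only nodes of $X'\setminus X$, and so they avoid $Q$.

In the same way, up moves avoiding $Q$ lead from $X'$ to $X\cup X'$. As $X'$ is $Q$-trapped, Lemma 2.4(1) shows that these moves can be undone. Hence $X'\in\mathcal L(X,Q)$. By Lemma 2.9, the group contributes at most $2^{2n-s+2250}$ down paths through $Z$, and likewise for up paths.

There are $n^{\mathcal O(1)}$ groups. So Lemma 2.5 applies with $M=n^{\mathcal O(1)}2^{2n-s}=n^{\mathcal O(1)}4^{n-3\sqrt n}$. The finitely many small values of $n$ are absorbed by the constant in the exponent. ∎

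## 3 Stabilization Time in Graphs of Bounded Degree

The graphs of Theorem 2.2, like those of [14], have nodes of unbounded degree. Lemmas 2.1 and 2.5 also show at which degree exponential behavior begins.

**Theorem 3.1.**

1. *On a connected $n$-node graph of maximum degree at most three, the stabilization time from every initial coloring is $\mathcal O(n^{10})$.*
2. *For every $n=2^{\ell+3}-4$ with integer $\ell\ge2$, there is an $n$-node tree of maximum degree four, and an initial coloring, for which the stabilization time is at least $\frac12(4/3)^{n/8}$.*

*Proof.* (1) Assign to each transient pair $X$ a shortest monotone escape path. Consider a down path, the other case being symmetric, and let $q$ be unhappy at its end.

Every flipped node $v$ is tied when it is flipped. So it has degree two, and exactly one of its neighbors is blue at that time. This neighbor is $q$ or is flipped later. Otherwise, omitting the flip of $v$ would affect neither the later moves nor the margin of $q$, and (O1) would give a shorter path.

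It follows that, at any point of the path, $q$ and the nodes still to be flipped form a connected set whose nodes other than $q$ have degree two in $\tilde G$. Given $q$, such a set is described by how far it extends along each of the at most three edges at $q$. So there are at most $(2n)^3$ such sets.

A pair $X$ whose path passes through $Z$ is determined by $Z$, the direction of the path, the node $q$, and the two sets that belong to $X$ and to $Z$. Lemma 2.5 therefore applies with $M=2(2n)^7$ and $m\le3n/2$.

(2) Take a complete binary tree of height $\ell$ with root $q$. Let $J$ be its set of non-root nodes, and orient its edges toward the root. Join each of its nodes to the center of a separate new three-node path. The paths at the leaves form $S_w$, and the other paths form $S_b$. Orient the joining edges that meet $J$ away from $S_w$ and toward $S_b$.

The result is a tree of maximum degree four with $4(2^{\ell+1}-1)=n$ nodes. It satisfies (a)–(c) and has $\kappa=2^\ell>n/8$ coins.

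A tidy pair $(x,y)$ is determined by two colorings of the binary tree. The first takes the odd levels from $y$ and the even levels from $x$, and the second does the opposite. In each of them, the children of a white node are white. If $y$ is critical, the first coloring is white on all of $J$.

The number of choices for the second is at most $a_\ell$, where $a_0=2$ and $a_{j+1}=a_j^2+1$. By induction, $a_j\le3^{2^j}-1$. Hence $\beta\le3^\kappa$, and Lemma 2.1 gives the bound $\frac12(4/3)^\kappa$. ∎

## 4 Conclusion

We determined the worst-case stabilization time of RMM on connected $n$-node graphs to be $4^{n-3\sqrt n}$ up to a polynomial factor. We also showed that four is the smallest maximum degree at which exponential stabilization time occurs.

The polynomial factor in Theorem 1.2 remains open, as does the optimal exponential base for each fixed maximum degree of at least four. Our proofs concern fair coins, and it would be interesting to find the corresponding worst case when ties are broken with a fixed bias.

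## A Appendix

### A.1 Proof of Lemma 2.4

Let $\mathcal L^-$ be the set of pairs reachable from $X$ by down moves outside $Q$, and define $\mathcal L^+$ likewise with up moves. Since $X$ is $Q$-trapped, (O1) shows that all these pairs are calm, so they all have cut size $c(X)$. By (O2), $\mathcal L^-$ is closed under intersection and $\mathcal L^+$ is closed under union. Let $A$ be the least element of $\mathcal L^-$ and $B$ the greatest element of $\mathcal L^+$.

Call $Y$ *good* if $c(Y)=c(X)$, $X\cap Y\in\mathcal L^-$ and $X\cup Y\in\mathcal L^+$. The pair $X$ is good. Counting edges gives
$$c(X)+c(Y)=c(X\cap Y)+c(X\cup Y)+2e(X\setminus Y,\,Y\setminus X).$$
So if $Y$ is good, no edge joins $X\setminus Y$ to $Y\setminus X$.

We show that a good pair $Y$ is calm, and that flipping a tied node outside $Q$ gives a good pair. Consider a node $v\in X$. The case $v\notin X$ follows by exchanging the colors. Flipping $v$ does not change $X\cup Y$, and it does not change $c(Y)$ if $v$ is tied.

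- *Suppose $v\in Y$.* Then $\mu_Y(v)\ge\mu_{X\cap Y}(v)\ge0$. If $v\notin Q$ is tied in $Y$, then it is tied in $X\cap Y$. Hence $(X\cap Y)\setminus\{v\}\in\mathcal L^-$.
- *Suppose $v\notin Y$.* Then $v$ has no neighbor in $Y\setminus X$, so $\mu_Y(v)=\mu_{X\cap Y}(v)\ge0$. Assume that $v$ is tied in $Y$, and consider down moves outside $Q$ that lead from $X$ to $X\cap Y$. The node $v$ is tied both when it is flipped and at the end, so none of its neighbors is flipped after it. Omitting its flip shows that $(X\cap Y)\cup\{v\}\in\mathcal L^-$.

By induction, every $Y\in\mathcal L$ is good and calm. It also satisfies $A\subseteq X\cap Y\subseteq Y\subseteq X\cup Y\subseteq B$. This proves (1) and (2).

By (1), all moves within $\mathcal L$ can be undone. So every $Y'\in\mathcal L$ is $Q$-trapped and has $\mathcal L(Y',Q)=\mathcal L$. Repeating the argument with $Y'$ in place of $X$ proves (3). ∎

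### A.2 Proof of Lemma 2.5

By Lemma 1.1, it suffices to show that the process leaves any non-absorbing component $K$ within $\mathcal O(n^2M)$ expected rounds, from any starting coloring in $K$.

**Claim 1.** *If $x,y\in K$ and $x\to y$, then $(x,y)$ is transient.*

The pair is calm by Lemma 1.1. Choose a walk $x=x_0\to x_1=y\to x_2\to\dots\to x_j$ in which only $x_j$ lies outside $K$. Replace $x_0$ by $x_2$ on $V_0$ one node at a time, then replace $x_1$ by $x_3$ on $V_1$, and so on. Every flip is a move. The final pair consists of $x_{j-1}$ and $x_j$, and it is not calm by Lemma 1.1. Now apply (O1).

Let $P$ be the transition matrix of RMM restricted to $K$. Give functions on $K$ the inner product $\langle h,h'\rangle=\sum_{x\in K}\omega(x)h(x)h'(x)$. By Lemma 1.1, $\omega(x)P(x,y)=\mathbf 1[x\to y]$ is symmetric on $K$, so $P$ is self-adjoint.

**Claim 2.** *With $\Lambda=2+2(2n+1)M$, every real function $h$ on $K$ satisfies $\|h\|^2\le\Lambda\langle h,(\mathrm{Id}-P)h\rangle$.*

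Extend $h$ by zero outside $K$, and put $\delta(x,y)=|h(x)-h(y)|$. Let $\mathcal E$ be the set of ordered pairs in which one coloring lies in $K$ and the other is a successor of it. Expanding the square gives
$$\sum_{Z\in\mathcal E}\delta(Z)^2=2\langle h,(\mathrm{Id}-P)h\rangle.\tag{3}$$

Let $x\in K$ and $x\to y$. If $y\notin K$, then $h(x)^2=\delta(x,y)^2$. Otherwise $(x,y)$ has an assigned path, by Claim 1. Each move on it keeps one coloring and replaces the other by a successor of the kept one. By Lemma 1.1 and induction, the calm pairs on the path have both colorings in $K$, and the last pair has one coloring outside $K$. In particular, all pairs on the path lie in $\mathcal E$.

Consecutive pairs share a coloring, so the triangle inequality gives $|h(x)|\le\sum_Z\delta(Z)$, where the sum is over the pairs of the path. There are at most $2n+1$ of them, and hence $h(x)^2\le(2n+1)\sum_Z\delta(Z)^2$. Summing over all transitions out of colorings in $K$ yields
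$$\|h\|^2=\sum_{x\in K}\ \sum_{y:\,x\to y}h(x)^2\le\bigl(1+(2n+1)M\bigr)\sum_{Z\in\mathcal E}\delta(Z)^2.$$
Together with (3), this proves the claim.

By Claim 2, the largest eigenvalue of $P$ is at most $1-1/\Lambda$. Since $P$ is self-adjoint and has nonnegative entries, this eigenvalue is its operator norm. Also $\omega\ge1$ and $\|\mathbf 1\|^2\le4^n$. So the probability that the process, started at $x\in K$, is still in $K$ after $t$ rounds is
$$(P^t\mathbf 1)(x)\le\|P^t\mathbf 1\|\le2^ne^{-t/\Lambda}.$$
Summing $\min\{1,2^ne^{-t/\Lambda}\}$ over $t\ge0$ gives $\mathcal O(n\Lambda)=\mathcal O(n^2M)$. ∎

### A.3 Proof of Lemma 2.8

We may assume that a regular pair exists, so all degrees are at most $2s$ by Lemma 2.7(2). For a regular pair $X$, define $\xi_X\in\mathbb R^U$ to be $1$ on untied blue nodes, $-1$ on untied white nodes, and $0$ on tied nodes. By (R1), $\|\xi_X\|_2^2\le2s$. Consider the seminorm
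$$\|\xi\|_*=\max_{v\in U}\Bigl|\sum_{u\in N(v)}\xi(u)\Bigr|.$$

Let $v$ have $j$ tied neighbors in $X$. By Lemma 2.7(1), the sum $\sum_{u\in N(v)}\xi_X(u)$ is at least $j$ if $v$ is blue, and at most $-j$ if $v$ is white. So if another regular pair $X'$ gives $v$ the opposite color, then $\|\xi_X-\xi_{X'}\|_*\ge j$. It therefore suffices to form groups in which all these distances are less than $L$.

Among the vectors $\xi_X$, choose a maximal family $\xi_1,\dots,\xi_k$ with pairwise distances at least $L/2$. Put each regular pair $X$ into a group $i$ with $\|\xi_X-\xi_i\|_*<L/2$. It remains to bound $k$.

Let $\mathcal B=\{\xi:\|\xi\|_*<L/4\}$. The sets $\xi_i+\mathcal B$ are pairwise disjoint. Let $\gamma$ be the Gaussian measure on $\mathbb R^U$ with independent centered coordinates of variance
$$\sigma^2=\frac{L^2}{64s\ln(8n)}.$$
Each neighborhood sum has variance at most $2s\sigma^2$. So its absolute value is at least $L/4$ with probability at most $2e^{-L^2/(64s\sigma^2)}=1/(4n)$. A union bound over the $2n$ nodes gives $\gamma(\mathcal B)\ge1/2$.

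Since $\mathcal B=-\mathcal B$, we have
$$\gamma(\xi_i+\mathcal B)=e^{-\|\xi_i\|_2^2/(2\sigma^2)}\int_{\mathcal B}\cosh\!\left(\frac{\xi_i\cdot\zeta}{\sigma^2}\right)d\gamma(\zeta)\ge\tfrac12e^{-s/\sigma^2}.$$
By disjointness, $k\le2e^{s/\sigma^2}=2(8n)^{64(s/L)^2}$. This is $n^{\mathcal O(1)}$ because $s/L=600$. ∎
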